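# Exact Duality and Optimal Lipschitzian Selections in Weighted Uniform Approximation from Nonconvex Cones

Claude

*Autonomous unpublished manuscript*

Weighted uniform approximation is studied for the cones of Ubhaya, each of whose constraints bounds one value of a function by the maximum of finitely many nonnegative combinations of other values. His duality theorem is freed from its closure hypothesis by composing the constraints. A second duality gives, for every such cone and weight, the least Lipschitz constant of a selection of best or near-best approximations. Explicit bounds are derived, and a published bound is corrected for nonconstant weights. For quasi-convex functions on an open convex set of dimension at least two, with a continuous weight $w$ and $\omega=\sup w/\inf w$, the least constant is exactly $2\omega$. If the error may exceed its minimum by the factor $1+\varepsilon$, where $0<\varepsilon\le 1/12$, the least constant is of order $\varepsilon^{-1}\log(1+\varepsilon\omega)$. Convex, sub-additive and isotone functions are also treated.

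## 1. INTRODUCTION

Two questions arise when a function has many best approximations from a cone: how to compute the error from the constraints, and how stably an approximation can be chosen. For the cones described below, we answer both by duality.

Let $w$ be a positive function on a nonempty set $S$, and put $v=1/w$. Let $B$ be the space of real functions on $S$ with $\|f\|=\sup_S w|f|<\infty$. For a countably supported function $q\ge0$, write $\langle q,f\rangle=\sum q(t)f(t)$ and $|q|=\langle q,v\rangle$. For each $p$ in an index set $P$, we are given a point $s_p\in S$ and a nonempty finite set $Q_p$ of such functions with $|q|<\infty$ and $q(s_p)=0$. Throughout,

$$K=\{k\in B:\ k(s_p)\le\max_{q\in Q_p}\langle q,k\rangle,\ p\in P\}.\tag{1.1}$$

Let $d(f)=d(f,K)$. For $\varepsilon\ge0$, an *$\varepsilon$-selection* is a map $T:B\to K$ with $\|f-T(f)\|\le(1+\varepsilon)d(f)$ for all $f$. Let $c_\varepsilon\le\infty$ be the infimum of the Lipschitz constants of these maps. Thus $c_0$ refers to selections of the metric projection.

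These cones were introduced by Ubhaya [12], who defined

$$\alpha(f)=\sup_{p}\min_{q\in Q_p}\frac{f(s_p)-\langle q,f\rangle}{v(s_p)+|q|},\qquad h^0(s)=\min\Big\{h(s),\inf_{p:\,s_p=s}\max_{q\in Q_p}\langle q,h\rangle\Big\}.$$

His main results rest on the hypothesis

$$(f+\alpha(f)v)^0\in K\quad\text{for every } f\in B\setminus K.\tag{H}$$

Under (H), Theorem 3.1 of [12] gives $d(f)=\alpha(f)$ for $f\notin K$. If also $\sigma=\sup_{p,q}\sum_t q(t)<\infty$, Theorem 3.3 of [12] states that the maximal best approximation is Lipschitzian with constant $2\max\{1,\sigma\}$. The proof of the latter uses $w(s)|h(t)|\le\|h\|$ for $s\ne t$. It is valid for constant weights, but Examples 4.1 and 5.1 below show that the statement fails for general weights.

Unweighted Lipschitzian selections were investigated earlier in [9–11], and nonexpansive retractions onto related subsets of $R^n$ in [1]. Criteria for Lipschitz selections of maps with convex values of bounded dimension are found in [2, 6]. Our sets of best approximations may be nonconvex and infinite-dimensional. For the stability of near-best approximation from convex sets, see [3].

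Section 2 contains a solvability criterion for systems of inequalities. In Section 3 it yields dual formulas for $d(f)$ and $c_\varepsilon$ that need neither (H) nor $\sigma<\infty$. We also correct the constant of [12]. For cones invariant under subtraction of a function comparable to $v$, we construct $\varepsilon$-selections whose constants are only logarithmic in the constant of comparison. Section 4 shows that, for quasi-convex functions on open convex sets of dimension at least two, these bounds are sharp for every continuous weight: exactly when $\varepsilon=0$, and in order when $0<\varepsilon\le1/12$. It also shows that the unweighted sub-additive cone, to which the selection theorem of [12] does not apply, admits no continuous selection of best approximations. Section 5 refines the bound for convex cones.

## 2. DUALITY FOR SYSTEMS OF INEQUALITIES

This section treats a system on an abstract set $Z$, which will later be $S$ or $B\times S$.

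For each $i$ in an index set $I$, let $z_i\in Z$ and let $O_i$ be a nonempty finite set of pairs $(q,b)$. Here $q\ge0$ is a countably supported function on $Z$ and $b\ge0$ is a number. Let $\ell\le h$ be real functions on $Z$ with $\langle q,|\ell|+|h|\rangle<\infty$ for every $q$ that occurs. Given $c\ge0$, consider the system

$$\ell\le g\le h,\qquad g(z_i)\le\max\{\langle q,g\rangle+cb:(q,b)\in O_i\},\quad i\in I.\tag{2.1}$$

We generate further inequalities by substitution. A *word* is a finite sequence of elements of $I$, and $\delta_z$ is the indicator function of $\{z\}$. Put $O_\emptyset(z)=\{(\delta_z,0)\}$. For a word $\pi$ followed by a letter $i$, put

$$O_{\pi i}(z)=\big\{\big(q+q(z_i)(q'-\delta_{z_i}),\ b+q(z_i)b'\big):\ (q,b)\in O_\pi(z),\ (q',b')\in O_i\big\}.\tag{2.2}$$

These are finite sets of pairs of the same kind. They do not depend on $\ell$, $h$ or $c$.

**PROPOSITION 2.1.** *The system (2.1) is solvable if and only if, for every word $\pi$ and every $z\in Z$, some $(q,b)\in O_\pi(z)$ satisfies*

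$$\ell(z)\le\langle q,h\rangle+cb.\tag{2.3}$$

*In that case it has a greatest solution.*

The argument is a form of the classical construction of the greatest fixed point of an order-preserving map; compare [8] and the operators in [1].

*Proof.* We work with functions that are absolutely summable against every $q$ that occurs. Let $E_ig$ be obtained from $g$ by replacing $g(z_i)$ with the maximum in (2.1). Each $E_i$ preserves order. Let $E_\emptyset$ be the identity and $E_{\pi i}=E_\pi\circ E_i$. Since $q(z_i)\ge0$ in (2.2), induction gives

$$(E_\pi g)(z)=\max\{\langle q,g\rangle+cb:(q,b)\in O_\pi(z)\}.$$

The stated condition therefore says that $\ell\le E_\pi h$ for all $\pi$.

A solution $g$ satisfies $g\le E_ig$ for all $i$. Hence $g\le E_\pi g\le E_\pi h$, which proves necessity.

Conversely, assume the condition. Put $D_ig=\min\{g,E_ig\}$, and let $\mathcal D$ consist of the functions obtained from $h$ by finitely many operations $D_i$. Since $D_ig$ is either $g$ or $E_ig$, each member of $\mathcal D$ has the form $E_\pi h$. Thus $g=\inf\mathcal D$ satisfies $\ell\le g\le h$ and dominates every solution.

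The family $\mathcal D$ is directed downward. Indeed, if $D$ and $D'$ are compositions of the $D_i$, then $DD'h\le\min\{Dh,D'h\}$. Fix $i$. There is consequently a decreasing sequence $g_n\in\mathcal D$ converging to $g$ on the countable union of the supports occurring in $O_i$. We have

$$g(z_i)\le(D_ig_n)(z_i)\le\max\{\langle q,g_n\rangle+cb:(q,b)\in O_i\}.$$

Dominated convergence and the finiteness of $O_i$ allow passage to the limit. Hence $g$ is a solution. ∎

## 3. DUALITY AND OPTIMAL SELECTIONS IN UNIFORM APPROXIMATION

We now apply Proposition 2.1 twice and then estimate $c_\varepsilon$. We use freely that $|d(f)-d(g)|\le\|f-g\|$. We also use that $K$ contains the pointwise supremum of any nonempty subfamily bounded above by an element of $B$. This is immediate from $q\ge0$; see [12, Lemma 3.1].

First take $Z=S$, $I=P$, $z_p=s_p$ and $O_p=Q_p\times\{0\}$. Write $Q_\pi(s)\times\{0\}$ for the resulting sets (2.2).

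**THEOREM 3.1** (Duality for the distance). *For every cone (1.1) and every $f\in B$,*

$$d(f)=\sup_{\pi,\,s}\ \min_{q\in Q_\pi(s)}\frac{f(s)-\langle q,f\rangle}{v(s)+|q|}.\tag{3.1}$$

*Moreover, $f$ has a maximal best approximation $f'$, and $f'$ is the greatest element of $K$ below $f+d(f)v$.*

*Proof.* The empty word shows that the right side of (3.1) is nonnegative. Let $\rho\ge0$, and apply Proposition 2.1 with $\ell=f-\rho v$ and $h=f+\rho v$. Some $k\in K$ satisfies $\|f-k\|\le\rho$ exactly when the right side of (3.1) is at most $\rho$. This proves (3.1) and the existence of $f'$. If $k\in K$ and $k\le f+d(f)v$, then $\max\{k,f'\}$ is a best approximation, so $k\le f'$. ∎

The existence of $f'$ is already in [12, Proposition 3.1]. The number $\alpha(f)$ comes from the one-letter words, and longer words are needed in general. For example, take $w=1$, the two constraints $k(1)\le k(2)$ and $k(2)\le k(3)$, and $f=(1,0,-1)$. Then $\alpha(f)=1/2$ and $d(f)=1$.

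Next we regard a selection as the single function $(f,s)\mapsto T(f)(s)$ on $Z=B\times S$. We impose inequalities of two types.

(i) For $f\in B$ and $p\in P$, take $z_i=(f,s_p)$. Let $O_i$ consist of the pairs $(q,0)$, $q\in Q_p$, with $q$ placed on $\{f\}\times S$.

(ii) For $f,g\in B$ and $s\in S$, take $z_i=(f,s)$ and $O_i=\{(\delta_{(g,s)},\,v(s)\|f-g\|)\}$.

Let $O_\pi(z)$ be the sets (2.2) of this system, and put

$$\ell_\varepsilon(f,s)=f(s)-(1+\varepsilon)d(f)v(s),\qquad h_\varepsilon(f,s)=f(s)+(1+\varepsilon)d(f)v(s).$$

**THEOREM 3.2** (Duality for the Lipschitz constant). *For every cone (1.1) and every $\varepsilon\ge0$,*

$$c_\varepsilon=\sup_{\pi,\,z}\ \min_{(q,b)\in O_\pi(z)}\frac{\big(\ell_\varepsilon(z)-\langle q,h_\varepsilon\rangle\big)^+}{b},\tag{3.2}$$

*where $0/0=0$ and $a/0=\infty$ for $a>0$. A Lipschitzian $\varepsilon$-selection exists if and only if this number is finite. It is then attained, and there is a greatest $\varepsilon$-selection attaining it.*

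*Proof.* The inequalities $\ell_\varepsilon\le T\le h_\varepsilon$ say that $T(f)\in B$ and $\|f-T(f)\|\le(1+\varepsilon)d(f)$. Those of type (i) say that $T(f)\in K$. Those of type (ii) say that $\|T(f)-T(g)\|\le c\|f-g\|$. The solutions of (2.1) are thus the $\varepsilon$-selections with constant at most $c$. The criterion of Proposition 2.1 holds exactly when $c$ is at least the right side of (3.2). ∎

For explicit bounds we introduce two constants. Let $\kappa$ be the infimum of the numbers $C\ge1$ such that, for all $k\in K$ and $r>0$, some $\tilde k\in K$ satisfies

$$k-Crv\le\tilde k\le k-rv.\tag{3.3}$$

Let

$$\chi=\inf\{\|u\|:\ u\in B,\ u\ge v,\ k-ru\in K\text{ for all }k\in K,\ r\ge0\}.$$

Then $1\le\kappa\le\chi\le\infty$. If $\sigma\le1$, then

$$\chi\le\sup w/\inf w,\tag{3.4}$$

because the constant $u=\sup v$ is admissible whenever this ratio is finite.

**THEOREM 3.3** (Bounds for nonconvex $K$). *Let $K$ be a cone (1.1).*

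(a) *If $\kappa<\infty$, the map $f\mapsto f'$ is Lipschitzian with constant at most $2\kappa$.*

(b) *If $\chi<\infty$ and $0<\varepsilon\le1$, then*

$$c_\varepsilon\le\frac{16\log(1+\varepsilon\chi)}{\varepsilon}.$$

*Proof.* (a) Let $\delta=\|f-g\|>0$ and $C>\kappa$. Then $f'\le g+(d(g)+2\delta)v$. Apply (3.3) with $k=f'$ and $r=2\delta$. The resulting $\tilde k$ lies below $g+d(g)v$, so $g'\ge\tilde k\ge f'-2C\delta v$. Now interchange $f$ and $g$, and let $C\downarrow\kappa$.

(b) As in McShane's extension formula [4], we take a supremum of functions attached to the points of $B$. Each is a best approximation lowered in a fixed direction. The lowering starts slowly, so that a term can acquire a large slope only after it has ceased to affect the supremum.

Let $u$ be admissible in the definition of $\chi$, and put

$$C=\|u\|,\qquad\tau=\frac{\varepsilon}{2+\varepsilon},\qquad\beta=\frac{\log(1+C\tau)}{\log(1+\tau)}\ge1.$$

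For $g\in B$ and $r\ge0$, define

$$\psi_g(r)=\frac{2d(g)}{C}\Big[\Big(1+\frac r{d(g)}\Big)^\beta-1\Big]\quad\text{if }d(g)>0,\qquad\psi_g(r)=2r\quad\text{if }d(g)=0.$$

Set

$$T(f)=\sup\{g'-\psi_g(\|f-g\|)\,u:\ g\in B\}.\tag{3.5}$$

In the rest of the proof, $r$ stands for $\|f-g\|$. We claim that

$$\psi_g(r)+\varepsilon d(f)\ge2r.\tag{3.6}$$

This is clear if $d(g)=0$. Otherwise $\psi_g$ is convex, $\psi_g(0)=0$ and $\psi_g(\tau d(g))=2\tau d(g)$. Hence $\psi_g(r)\ge2r$ for $r\ge\tau d(g)$. For $r\le\tau d(g)$ we have $\varepsilon d(f)\ge\varepsilon(d(g)-r)\ge2r$. This proves (3.6).

Since $g'\le f+(d(f)+2r)v$ and $u\ge v$, every term of (3.5) is an element of $K$ below $f+(1+\varepsilon)d(f)v$. The term with $g=f$ is $f'$. Thus $T$ is an $\varepsilon$-selection.

Fix $s\in S$ and let $\lambda=u(s)/v(s)\in[1,C]$. For every $g$,

$$T(f)\ge f'\ge g'-2(d(g)+r)v.$$

We may therefore truncate each term of (3.5) without changing the supremum:

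$$T(f)(s)=\sup_g\big\{g'(s)-v(s)\,\phi_g(\|f-g\|)\big\},\qquad\phi_g(r)=\min\{\lambda\psi_g(r),\,2(d(g)+r)\}.$$

If $d(g)=0$, then $\phi_g(r)=2r$. If $d(g)>0$, then wherever the first expression attains the minimum,

$$\lambda\,\frac{d\psi_g}{dr}=\beta\,\frac{\lambda\psi_g(r)+2\lambda d(g)/C}{d(g)+r}\le4\beta.$$

The second expression has slope $2$. So each $\phi_g$ is Lipschitzian with constant $4\beta$, and the same follows for $T$. Finally, $\log(1+\tau)\ge\tau/(1+\tau)\ge\varepsilon/4$ gives $4\beta\le16\varepsilon^{-1}\log(1+\varepsilon C)$. Take the infimum over $u$. ∎

The following is the corrected form of [12, Theorem 3.3]. It agrees with that theorem when $w$ is constant.

**COROLLARY.** *Suppose that (H) holds and $\sigma_w=\sup\{w(s_p)|q|:p\in P,\ q\in Q_p\}<\infty$. Then $\kappa\le\max\{1,\sigma_w\}$, so $f\mapsto f'$ has Lipschitz constant at most $2\max\{1,\sigma_w\}$.*

*Proof.* Let $k\in K$, $r>0$ and $h=k-rv$. Then $k-\max\{1,\sigma_w\}rv\le h^0\le h$, so it suffices to show that $h^0\in K$. Put $\rho=\|h-h^0\|/2$. If $\rho=0$, then $h=h^0$, which means that $h\in K$.

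Otherwise let $f=h-\rho v$. For $\rho_1\ge0$, the inequality $\alpha(f)\le\rho_1$ is equivalent to $f-\rho_1v\le(f+\rho_1v)^0$. This holds for $\rho_1=\rho$. For $\rho_1<\rho$ it would give $h-(\rho+\rho_1)v\le h^0$, which is false. Thus $\alpha(f)=\rho>0$, so $f\notin K$, and (H) gives $h^0\in K$. ∎

For convex cones the logarithm disappears. The next result combines closure under suprema with the known convexity argument for the stability of sets of near-best approximations; compare [3].

**PROPOSITION 3.1.** *If the cone (1.1) is convex, then $c_\varepsilon\le(2+\varepsilon)^2/\varepsilon$ for every weight and every $\varepsilon>0$.*

*Proof.* Let $N(f)=\{k\in K:\|f-k\|\le(1+\varepsilon)d(f)\}$ and $T(f)=\sup N(f)\in N(f)$. Let $\delta=\|f-g\|>0$ and $k\in N(f)$. Then $\|k-g\|\le(1+\varepsilon)d(g)+(2+\varepsilon)\delta$. Put

$$\theta=\frac{(2+\varepsilon)\delta}{\varepsilon d(g)+(2+\varepsilon)\delta},\qquad\tilde k=(1-\theta)k+\theta g'.$$

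Then $\tilde k\in N(g)$ and $\|k-\tilde k\|\le\theta(2+\varepsilon)(d(g)+\delta)\le(2+\varepsilon)^2\delta/\varepsilon$. Take the supremum over $k$, and interchange $f$ and $g$. ∎

## 4. APPROXIMATION PROBLEMS

We now obtain lower bounds, valid for all selections, in the three examples of [12, Section 4]. Note that $c_\varepsilon$ is nonincreasing in $\varepsilon$. Also $c_\varepsilon\ge1$ when $K\ne\{0\}$, since an $\varepsilon$-selection fixes $K$.

**EXAMPLE 4.1** (Quasi-convex functions). Let $S\subset R^n$, $n\ge2$, be open and convex. Let $K$ consist of the $k\in B$ with $k(s)\le\max\{k(x),k(y)\}$ whenever $s$ lies in the open segment $(x,y)$. Equivalently, the sublevel sets of $k$ are convex. This cone has the form (1.1) with $\sigma=1$, and it contains every $-\delta_s$.

**THEOREM 4.1** (Optimal constants for quasi-convex functions). *In Example 4.1, let $w$ be continuous and $\omega=\sup w/\inf w\le\infty$.*

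(a) *$c_0=2\omega$. If $\omega<\infty$, the maximal best approximation is an optimal selection.*

(b) *For $0<\varepsilon\le1/12$,*

$$\frac{\log(1+\varepsilon\omega)}{192\,\varepsilon}\le c_\varepsilon\le\frac{16\log(1+\varepsilon\omega)}{\varepsilon}.$$

The upper bounds follow from Theorem 3.3 and (3.4). The main step for the lower bound in (b) is the next lemma. Its proof forces a selection to move many values of the function one after another.

**LEMMA 4.1.** *Under the hypotheses of Theorem 4.1, let $0<\varepsilon\le1/12$ and $2/\varepsilon\le R<\omega$. Then $c_\varepsilon\ge\lfloor\log_2(\varepsilon R)\rfloor/(48\varepsilon)$.*

*Proof.* Multiplying $w$ by a constant does not change $c_\varepsilon$. We may thus assume that $w(e)=1$ and $w(e')>R$ for some $e,e'\in S$. Put

$$m=\lfloor\log_2(2\varepsilon R)\rfloor\ge2,\qquad W_j=2^{-j}R,\qquad r_j=\frac1{2W_j},\qquad0\le j\le m.$$

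Then $W_m\ge1/(2\varepsilon)>1$ and $r_m\le\varepsilon$.

*The points.* Let $y_j$ be the first point of the segment from $e$ to $e'$ at which $w=W_j$. These points occur in the order $e,y_m,\dots,y_0$, and $w\le W_j$ on $[e,y_j]$. Choose $t\in S$ off the line $ee'$, and put

$$C_{m+1}=\{t\},\qquad C_j=\operatorname{co}\{t,y_m,y_j\},\quad0\le j\le m.$$

Then $C_{j+1}\subset C_j$ and $y_j\notin C_{j+1}$. Every point of $C_j$ is within Euclidean distance $|t-e|$ of $[e,y_j]$. Taking $t$ close to $e$, we obtain $w(t)\le2$ and $w<2W_j$ on $C_j$ for $0\le j\le m$.

Put $x_{m+1}=t$. For $j=m,\dots,0$, choose $x_j\in(x_{j+1},y_j)$ so close to $y_j$ that $w(x_j)\ge W_j/2$ and $x_j\notin C_{j+1}$. Each $x_j$ lies in $C_j$ and off the line $ee'$. Every $g\in K$ satisfies

$$g(x_j)\le\max\{g(x_{j+1}),g(y_j)\},\qquad0\le j\le m.\tag{4.1}$$

*The functions.* Let $k_1$ equal $-3\varepsilon v(t)$ at $t$, equal $-r_j$ on $C_j\setminus C_{j+1}$, and vanish outside $C_0$. Let $k_0$ equal $k_1$ on $[y_m,y_0]$ and vanish elsewhere. Since $r_0<\dots<r_m<3\varepsilon v(t)$, both functions have convex sublevel sets. Also $|k_i|\le v$, so $k_0,k_1\in K$.

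Let $f_0$ and $f_1$ vanish except for the values

$$f_0(y_j)=f_1(y_j)=-r_j-v(y_j),\qquad0\le j\le m,$$

$$f_0(x_0)=-r_0+(1+3\varepsilon)v(x_0),\qquad f_1(x_0)=-r_0+v(x_0),$$

$$f_0(t)=-v(t),\qquad f_1(t)=-(1+3\varepsilon)v(t).$$

Then $\|f_0-f_1\|=3\varepsilon$ and $\|f_i-k_i\|\le1$ for $i=0,1$. For $i=0$ at the point $x_0$, the last bound follows from $3\varepsilon\le1/4\le r_0w(x_0)<1$. The other cases are immediate.

*The path.* Let $T$ be an $\varepsilon$-selection with Lipschitz constant $c$. For $0\le\theta\le1$, put $f_\theta=(1-\theta)f_0+\theta f_1$ and $g_\theta=T(f_\theta)$. We have $d(f_\theta)\le1+3\varepsilon/2$, whence $\|g_\theta-f_\theta\|\le1+3\varepsilon$. Therefore, with $U_j=-r_j/2$,

$$g_\theta(y_j)\le-r_j+6\varepsilon r_j\le U_j\quad\text{for all }\theta.\tag{4.2}$$

At $\theta=0$ and $\theta=1$ the error is at most $1+\varepsilon$. Thus

$$g_0(x_0)\ge-r_0+2\varepsilon v(x_0)>-r_0+\varepsilon v(y_0)\ge g_0(y_0),$$

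and (4.1) gives $g_0(x_1)>-r_0=U_1$. At the other end, $g_1(t)\le-2\varepsilon v(t)\le-\varepsilon\le U_m$. By (4.1), (4.2) and downward induction, $g_1(x_j)\le U_j$ for $1\le j\le m$.

For $1\le j\le m$, let $\theta_j$ be the least $\theta$ with $g_\theta(x_j)\le U_j$. Then $\theta_1>0$. Suppose that $j<m$ and $\theta_j>0$. For $\theta<\theta_j$, (4.1) and (4.2) force $g_\theta(x_{j+1})\ge g_\theta(x_j)>U_j$. By continuity, $g_{\theta_j}(x_{j+1})\ge U_j>U_{j+1}$. Hence $\theta_{j+1}>\theta_j$, and

$$3\varepsilon c\,(\theta_{j+1}-\theta_j)\ge w(x_{j+1})(U_j-U_{j+1})\ge\frac{W_{j+1}}2\cdot\frac1{8W_{j+1}}=\frac1{16}.$$

Summing over $1\le j<m$ gives $3\varepsilon c\ge(m-1)/16$. ∎

*Proof of Theorem 4.1.* (a) Let $x\ne t$ be points of $S$. Choose $a\in S$ with $x\in(t,a)$ and $y\in S$ off the line $tx$, and let $s=(x+y)/2$. For small $r>0$ put $L=2rv(t)$, and let $0<\eta\le L/v(y)$. Let $f$ and $g$ vanish except for the following values.

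| | $s$ | $t$ | $y$ | $a$ |
|---|---|---|---|---|
| $f$ | $v(s)$ | $-v(t)$ | $-(1+\eta)v(y)$ | $-v(a)-L$ |
| $g$ | $(1-r)v(s)$ | $-(1+r)v(t)$ | $-(1-r)v(y)$ | $-(1-r)v(a)-L$ |

Then $\|f-g\|=r+\eta$. Take $r$ so small that $Lw\le1-r$ on $[a,y]\cup[a,t]$.

The function equal to $-L$ at $a$, to $-\eta v(y)$ on $(a,y]$, and to $0$ elsewhere is quasi-convex and within distance $1$ of $f$. Thus $d(f)\le1$. Any best approximation $k$ to $f$ therefore has $k(s)\ge0>k(y)$, and so $k(x)\ge0$.

The function equal to $-L$ on $[a,t]$ and to $0$ elsewhere is quasi-convex and within distance $1-r$ of $g$. Any best approximation to $g$ is therefore at most $-L$ at $a$ and $t$, and hence at $x$.

It follows that $c_0(r+\eta)\ge Lw(x)=2r\,w(x)/w(t)$. Let $\eta\downarrow0$ and take the supremum over $x\ne t$ to obtain $c_0\ge2\omega$.

(b) If $\varepsilon\omega>4$, let $R\uparrow\omega$ in Lemma 4.1 and use $\log_2y-1\ge\frac14\log(1+y)$ for $y\ge4$. This includes $\omega=\infty$.

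If $\varepsilon\omega\le4$, it suffices to prove $c_\varepsilon\ge\omega/192$. For $\omega<48$ this follows from $c_\varepsilon\ge1$. For $\omega\ge48$, apply the lemma with $R=\omega/2$ and with $4/\omega$ in place of $\varepsilon$. This gives $c_\varepsilon\ge c_{4/\omega}\ge\omega/192$. ∎

**EXAMPLE 4.2** (Convex functions). Let $S\subset R^n$ be bounded and convex, let $w$ be bounded and continuous, and let $K$ be the cone of convex functions in $B$. Let $\hat v\le\infty$ be the least concave majorant of $v$.

**PROPOSITION 4.1.** *In Example 4.2, put $C=\sup_S w\hat v$. Then $C\le c_0\le2C$. Thus the metric projection has a Lipschitzian selection if and only if $1/w$ lies between two positive multiples of a concave function.*

*Proof.* If $C<\infty$, then $u=\hat v$ shows that $\kappa\le\chi\le C$. This gives the upper bound.

By Carathéodory's theorem [5, Corollary 17.1.3], $\hat v(x)$ is the supremum of $\sum\lambda_iv(t_i)$ over the convex combinations $x=\sum\lambda_it_i$ of affinely independent points of $S$. Fix such a combination. Since $c_0\ge1$, we may assume that it has at least two points. Let $\varphi$ be affine with $\varphi(t_i)=v(t_i)$, and let $s$ lie in the relative interior of the simplex $\operatorname{co}\{t_i\}$.

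Let $f_r$ equal $r\varphi+v$ at $s$, equal $r\varphi-v$ at the $t_i$, and vanish elsewhere. For small $r\ge0$ we have $\|f_r-r\varphi\|\le1$. If $k$ is a best approximation to $f_r$, the convex function $k-r\varphi$ is therefore nonpositive at the vertices and nonnegative at $s$. So it vanishes on the simplex. Comparing $f_r$ with $f_0$ gives

$$c_0\ge\frac{w(x)\varphi(x)}{\max\{1,w(s)\varphi(s)\}}.$$

As $s$ tends to a vertex, the denominator tends to $1$. Hence $c_0\ge C$. ∎

**EXAMPLE 4.3** (Sub-additive functions). Let $S=(0,b)$, $0<b\le\infty$. Let $K$ consist of the $k\in B$ with $k(s+t)\le k(s)+k(t)$ whenever $s,t,s+t\in S$. The description of this cone in [12] has $\sigma=\infty$. Proposition 3.1 nevertheless gives Lipschitzian $\varepsilon$-selections for every $\varepsilon>0$. The case $\varepsilon=0$ is different.

**PROPOSITION 4.2.** *In Example 4.3, let $w(s)=s^{-a}$ with $a$ real.*

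(a) *If $a\ge1$, then $c_0\le2$. If $a<1$, then $c_0=\infty$.*

(b) *If $a=0$, the metric projection has no continuous selection.*

*Proof.* Every $g\in K$ satisfies $g(nt+nt')\le g(nt)+ng(t')$ and $g(nt)\le ng(t)$. Hence

$$g(t)\le\xi,\quad g(t')\le\xi',\quad g(nt+nt')\ge n(\xi+\xi')\quad\Longrightarrow\quad g(nt)=n\xi.\tag{4.3}$$

(a) If $a\ge1$, then $-v$ is sub-additive, so $\chi=1$ and Theorem 3.3(a) applies.

Let $a<1$ and $n\ge2$. Choose $t<t'<2t$ with $t'/t$ irrational and $s=nt+nt'<b$. The function $\varphi$ defined by $\varphi(0)=0$ and $\varphi(z)=z^a$ for $z>0$ is sub-additive. For $r\in\{0,1\}$ and $\theta>0$, put

$$k_r(y)=\min\{\theta(1+r)i+\theta(1-r)j+\varphi(y-it-jt')\},$$

the minimum being over integers $i,j\ge0$ with $it+jt'\le y$. Then $k_r$ is sub-additive and $0\le k_r\le v$. At each of $t$, $t'$ and $s$, exactly one of the finitely many pairs $(i,j)$ leaves remainder zero. So for small $\theta$ the values of $k_r$ there are $\theta(1+r)$, $\theta(1-r)$ and $2n\theta$.

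Let $f_r$ equal $k_r+v$ at $s$, equal $k_r-v$ at $t$ and $t'$, and vanish elsewhere. Then $d(f_r)\le1$. By (4.3), every best approximation to $f_r$ equals $n\theta(1+r)$ at $nt$. Therefore

$$c_0\ge\frac{n\,w(nt)}{\max\{w(t),w(t')\}}\ge n^{1-a}\min\{1,2^a\},$$

and $n$ is arbitrary.

(b) Choose positive numbers $t_n,t_n'$, $n\ge2$, jointly linearly independent over the rationals, with $s_n=nt_n+nt_n'<b$. Let $r=(r_n)$ be a sequence of zeros and ones. If $y\in S$ is a finite sum $\sum(i_nt_n+j_nt_n')$ with integers $i_n,j_n\ge0$, put

$$k_r(y)=\min\Big\{1,\sum_n\frac{(1+r_n)i_n+(1-r_n)j_n}{2n}\Big\}.$$

Otherwise put $k_r(y)=1$. Then $k_r$ is sub-additive and $0\le k_r\le1$.

Let $f_r$ equal $k_r+1$ at the points $s_n$, equal $k_r-1$ at the points $t_n,t_n'$, and vanish elsewhere. Then $d(f_r)\le1$. By (4.3), every best approximation to $f_r$ equals $(1+r_n)/2$ at $nt_n$. If $r$ has a single $1$, in place $n$, then $\|f_r-f_0\|=1/(2n)$, while $\|T(f_r)-T(f_0)\|\ge1/2$ for every selection $T$. Thus no selection is continuous at $f_0$. ∎

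## 5. EXTENSIONS AND APPLICATIONS

Finally, we use Theorem 3.2 to obtain Lipschitzian selections of best approximations for convex cones for which $\kappa$ may be infinite. Assume that each $Q_p$ is a singleton $\{q_p\}$. This covers the convex cones of [12, Theorem 3.4].

A *tree* is built from a root with a label in $S$ and coefficient $1$ by finitely many expansions. Unexpanded nodes are called leaves. A leaf with label $s_p$ and coefficient $\theta$ may be expanded by giving it, for each $t$ with $q_p(t)>0$, a child with label $t$ and coefficient $\theta q_p(t)$. The *mass* of a node with label $t$ and coefficient $\theta$ is $\theta v(t)$. If the root has label $s$ and the leaves have labels $x_j$ and coefficients $\theta_j$, then

$$k(s)\le\sum_j\theta_jk(x_j),\qquad k\in K.\tag{5.1}$$

For $x\in S$, define

$$\mu(x)=\sup\frac{\text{total mass of the leaves}}{v(x)},\qquad\nu(x)=\sup\frac{\text{mass of the root}+\text{total mass of the unmarked leaves}}{\text{mass of the marked leaf}}.$$

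The first supremum is over trees with root labelled $x$. The second is over trees with one marked leaf, labelled $x$. Both lie in $[1,\infty]$.

**THEOREM 5.1** (A refined bound for convex $K$). *If each $Q_p$ is a singleton, then*

$$c_0\le\gamma:=\sup_{x\in S}\frac2{1/\mu(x)+1/\nu(x)}\le2\kappa.$$

*In particular, the metric projection has a Lipschitzian selection whenever $\min\{\mu,\nu\}$ is bounded.*

*Proof.* If $C>\kappa$, then (3.3) gives $k\in K$ with $-Cv\le k\le-v$. Substitution in (5.1) yields $\mu\le C$. Thus $\gamma\le2\kappa$.

Assume that $\gamma<\infty$, and consider the system of Theorem 3.2 with $\varepsilon=0$. Fix a word $\pi$ and $z=(f_0,s)$. The set $O_\pi(z)$ consists of one pair $(q,b)$. We must show that $\ell_0(z)-\langle q,h_0\rangle\le\gamma b$.

Record the substitutions (2.2) in a tree with labels in $B\times S$ and root $z$. Each letter $i$ expands all current leaves labelled $z_i$, of which there are finitely many. A letter of type (i) expands a leaf as above and keeps its function label. A letter of type (ii) gives a leaf $(f,x)$ one child $(g,x)$ with the same coefficient $\theta$. Call such an edge $e$ a *jump*, and put $x_e=x$, $m_e=\theta v(x)$ and $\Delta_e=\|f-g\|$. If the leaves have labels $(f_j,x_j)$ and coefficients $\theta_j$, $j\ge1$, then

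$$q=\sum_{j\ge1}\theta_j\delta_{(f_j,x_j)},\qquad b=\sum_em_e\Delta_e.$$

Erasing the function labels and contracting the jumps gives a tree over $S$.

Put $a_0=v(s)$, $a_j=\theta_jv(x_j)$ for $j\ge1$, and $A=\sum_{j\ge0}a_j<\infty$. Let $\bar f=A^{-1}\sum_{j\ge0}a_jf_j$. This is a finite convex combination, since only finitely many distinct functions occur. Apply (5.1) to a best approximation to $\bar f$, and then use the convexity of $d$:

$$\bar f(s)-\sum_{j\ge1}\theta_j\bar f(x_j)\le A\,d(\bar f)\le\sum_{j\ge0}a_jd(f_j).$$

Consequently,

$$\begin{aligned}\ell_0(z)-\langle q,h_0\rangle&=f_0(s)-\sum_{j\ge1}\theta_jf_j(x_j)-\sum_{j\ge0}a_jd(f_j)\\&\le\sum_{j\ge0}a_j\|f_j-\bar f\|\le\frac1A\sum_{i,j\ge0}a_ia_j\|f_i-f_j\|.\end{aligned}\tag{5.2}$$

Bound $\|f_i-f_j\|$ by the sum of $\Delta_e$ over the jumps on the path between the corresponding nodes, the index $0$ corresponding to the root. Let $M_e$ be the total mass of the leaves below $e$, and let $N_e=A-M_e$. The right side of (5.2) is then at most

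$$\sum_e\frac{2M_eN_e}{M_e+N_e}\,\Delta_e.$$

The subtree below $e$ shows that $M_e\le m_e\mu(x_e)$. The tree cut off at $e$ shows that $N_e\le m_e\nu(x_e)$. The function $2MN/(M+N)$ is homogeneous and nondecreasing in each variable. So the last sum is at most $\gamma\sum m_e\Delta_e=\gamma b$. ∎

**EXAMPLE 5.1** (Isotone functions). Let $\le$ be a reflexive, transitive and antisymmetric relation on $S$, and let $w$ be bounded. Let $K$ consist of the $k\in B$ with $k(s)\le k(t)$ for $s<t$. For this cone, Theorem 5.1 is exact.

**PROPOSITION 5.1.** *In Example 5.1,*

$$c_0=\gamma=\sup\Big\{\frac{2w(x)}{w(s)+w(t)}:\ s\le x\le t\Big\}.$$

*Proof.* The trees are increasing paths. Hence $\mu(x)=\sup_{t\ge x}w(x)/w(t)$ and $\nu(x)=\sup_{s\le x}w(x)/w(s)$. This gives the formula for $\gamma$, and $c_0\le\gamma$ by Theorem 5.1.

Triples with $s=t$ contribute $1\le c_0$. Let $s\le x\le t$ with $s\ne t$. Let $f_r$ equal $(1+r)v(s)$ at $s$, equal $(r-1)v(t)$ at $t$, and vanish elsewhere. The weighted mean of these two values, familiar from isotonic regression [7], is $m_r=2r/(w(s)+w(t))$. It satisfies

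$$w(s)(f_r(s)-m_r)=w(t)(m_r-f_r(t))=:\rho_r,$$

and $\rho_r\to1$ as $r\to0$. Since $w$ is bounded, the constant $m_r$ is within distance $\rho_r$ of $f_r$ for small $r\ge0$. Every best approximation $k$ then satisfies $m_r\le k(s)\le k(x)\le k(t)\le m_r$. As $\|f_r-f_0\|=r$, we get $c_0\ge w(x)m_r/r$. ∎

Two special cases deserve mention. On the real line with $w(s)=1/(1+e^s)$, we have $\mu=\infty$ and hence $\kappa=\infty$, yet $c_0\le2$. On the chain $1<2<3$ with weights $(1,M,1)$, $M\ge1$, we have $c_0=M$, although (H) holds and $\sigma=1$. Thus the constant $2$ stated in [12, Theorem 3.3 and Proposition 5.1] fails for every selection when $M>2$.
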